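# Unbounded relevance of memory in a Minority Game with producers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Challet and Marsili showed that real histories lower the volatility of the Minority Game in its asymmetric phase, by reducing the effective number of histories. We study how far this effect can go in the game with $P$ histories, $N$ speculators, $N_p$ producers and Gaussian look-up tables. With random histories and many producers, it takes about $N_c=\sqrt{\pi PN_p}$ speculators to absorb the producers' signal. In the thermodynamic limit, with $N/N_c$ fixed in $(0,1)$ and $N_p/P$ large, random histories leave a volatility of order $N_p$. Every self-consistent stationary state with real histories has instead a volatility $O(N\log(N_p/P))$, so the ratio is unbounded.

We then treat the deterministic learning dynamics, started from widely spread random scores. When $N_p\to\infty$ at fixed $P$, we find the exact threshold for absorbing the signal from every initial history. When $P\to\infty$ with $N_p\ge P^{16}$, the threshold is of order $\sqrt{N_p}\,P^{1/4}$. In this regime memory reduces the effective number of histories from $P$ to order $\sqrt P$, and no further.

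## I. Introduction

In the Minority Game (MG) [1], adaptive agents repeatedly try to take the action that most others avoid. They condition their choices on a public history, which records the last $M$ winning actions and takes $P=2^M$ values. Cavagna [2] argued that this history may be replaced by a random one, and most analytical work has adopted this replacement.

Challet and Marsili [3] showed that the replacement changes the results in the asymmetric phase. There the real history performs a biased diffusion on a De Bruijn graph. Its uneven frequencies reduce the effective number of histories, and this lowers the volatility $\sigma^2$. For the canonical game they found the two versions qualitatively alike. Their theory fits a Gamma law to the frequencies and requires a mean bias below $1/\sqrt2$.

Coolen [4] later derived exact dynamical equations for real histories, and the first terms of an expansion of the frequency distribution. Simulations have shown further effects of memory in the crowded phase [5] and with trend followers [6]. The closest precursor of the mechanism used below is in ref. [7], where agents who account for their market impact freeze and the history falls into a periodic orbit.

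In this paper we ask how large the reduction found in ref. [3] can be when agents keep their usual learning rule. Our example is the MG with producers, that is, agents who own a single strategy. It was solved for random histories in ref. [8]. The number of speculators needed to absorb many producers is then of order $\sqrt{PN_p}$ (see also [9]). We use Gaussian look-up tables, as in ref. [4].

We first study strongly biased diffusion on De Bruijn graphs. We then show that, in the thermodynamic limit with $N_p/P$ large, the volatility of every self-consistent stationary state collapses far inside the asymmetric phase (Theorem 1). This does not assert that learning converges to such a state. Finally we turn to the learning dynamics itself, with widely spread initial scores and $N_p$ much larger than $P$. There we obtain matching upper and lower bounds on the number of speculators needed (Theorems 2 and 3). We know of no earlier result, rigorous or heuristic, that gives these scalings.

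## II. Fully biased diffusion on De Bruijn graphs

The vertices of the De Bruijn graph are the histories $\mu\in\{0,\dots,P-1\}$. The two successors of $\mu$ are $2\mu$ and $2\mu+1$ modulo $P$. A *diffusion* is a Markov chain that always moves to a successor.

At maximal bias, the randomly biased diffusion of ref. [3] becomes a random map $f$: each vertex picks one of its successors, uniformly and independently. Let $I_k$ be the image of the $k$-th iterate of $f$, and let $\Lambda$ be the union of the cycles of $f$. We write $\#S$ for the size of a set, $|\cdot|$ for the Euclidean norm, and $C$ for universal constants.

**Lemma 1.**

(a) For fixed $k\ge1$, $\#I_k\le5P/k$ with probability tending to one as $P\to\infty$.

(b) $\mathbb E\,\#\Lambda\le C\sqrt P$.

(c) For $h>0$, the cycle reached from a uniform starting vertex has length at most $h\sqrt P$ with probability at most $C\sqrt h$.

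These are the orders of magnitude known for unrestricted random mappings [10], and the scale $\sqrt P$ for cycles of De Bruijn graphs appears in ref. [11]. Appendix A contains a proof.

## III. Strongly biased diffusion

In the game, the agents may alter the transitions at some vertices in a way that depends on all the disorder. The next bound makes no assumption about those vertices.

**Lemma 2.** Let $B$ be any set of vertices. Suppose that a diffusion moves from each $\mu\notin B$ to $f(\mu)$ with probability at least $1-p$. For each $k\ge1$ there is a set $S$ such that every invariant distribution $\rho$ satisfies

$$\#S\le\#I_k+2k\,\#B,\qquad\sum_{\mu\notin S}\rho^\mu\le kp. \tag{1}$$

*Proof.* Let $S$ consist of $I_k$ and of the vertices $f^j(\nu)$, where $0\le j<k$ and $\nu$ is a successor of a vertex of $B$. Run the diffusion for $k$ steps from $\rho$. It ends in $S$ if it always follows $f$, or if its last departure from $f$ occurs at a vertex of $B$. Otherwise it has departed from $f$ at a vertex outside $B$, which has probability at most $kp$. ∎

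## IV. Application to MG: stationary states

Each of the $N$ speculators has two look-up tables $a_{i,\pm}^\mu$, and each of the $N_p$ producers has one. All entries are independent standard Gaussians. Put $\xi_i^\mu=(a_{i,+}^\mu-a_{i,-}^\mu)/2$. If speculator $i$ uses table $s_i=\pm1$, the aggregate action on history $\mu$ is

$$A^\mu=\Omega^\mu+\sum_{i=1}^N\xi_i^\mu s_i. \tag{2}$$

The $\xi_i^\mu$ have variance $1/2$, the $\Omega^\mu$ have variance $V=N_p+N/2$, and all are independent.

With real histories, $\mu$ is followed by $2\mu+1$ if $A^\mu<0$ and by $2\mu$ otherwise. From now on $f$ is the map obtained by putting $\Omega^\mu$ in place of $A^\mu$ in this rule. It has the law of Section II and is independent of the moduli $|\Omega^\mu|$. We assume $N\ge4P$ and set

$$R=N/\sqrt\pi,\qquad N_c=\sqrt{\pi PN_p}.$$

Up to a small error, the speculators act together as a single vector of length $R$.

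**Lemma 3.** Let $\xi_1,\dots,\xi_N\in\mathbb R^d$ have independent centred Gaussian entries of variance $1/2$, with $d=P$ or $P+1$. There is a universal $c_0$ such that the following holds with probability at least $1-1/N$. For every $y\ne0$, and every $m\in[-1,1]^N$ with $m_i=-\operatorname{sgn}(\xi_i\cdot y)$ whenever $\xi_i\cdot y\ne0$,

$$\Big|\sum_im_i\xi_i+R\frac y{|y|}\Big|\le\zeta:=c_0\sqrt{NP\log(N/P)}. \tag{3}$$

Estimates of this type are standard in one-bit compressed sensing [12], and Appendix B proves the form we need. It implies $\sum_i|\xi_i\cdot y|\le R+\zeta$ for all unit vectors $y$, hence

$$\Big|\sum_im_i\xi_i\Big|\le R+\zeta\quad\text{for all }m\in[-1,1]^N. \tag{4}$$

We describe stationary states as in refs. [3,7], but with no ansatz for the frequencies. Let the $s_i$ be independent with means $m_i$, and let $\langle\cdot\rangle$ denote their average. For a distribution $\rho$ on histories, put

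$$H=\sum_\mu\rho^\mu\langle A^\mu\rangle^2,\qquad\sigma^2=\sum_\mu\rho^\mu\langle(A^\mu)^2\rangle.$$

A *stationary state with real histories* is a pair $(m,\rho)$ such that:

1. $m$ minimizes $H$ over $[-1,1]^N$ at fixed $\rho$;
2. $\rho$ is invariant for the diffusion that moves from $\mu$ to $2\mu+1$ with probability $\Pr(A^\mu<0)$.

Such states exist by Kakutani's theorem, because each condition defines a correspondence with closed graph and nonempty convex values. For random histories, the second condition is replaced by $\rho^\mu=1/P$.

**Theorem 1.** There is a universal $C$ with the following property. Fix $n\ge C$ and $n^{-1/26}\le r<1$. Let $N_p=\lceil nP\rceil$ and $N=\lceil rN_c\rceil$. With probability tending to one as $P\to\infty$:

(a) every stationary state with random histories has $\left|\sigma^2/N_p-(1-r)^2\right|\le Cn^{-1/5}$;

(b) every stationary state with real histories has $\sigma^2\le Cr^{-9}N\log n$.

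At fixed $r$ and large $n$, real histories therefore divide the volatility by a factor of order at least $\sqrt n/\log n$. At $r=n^{-1/26}$, the speculators remove a vanishing fraction of the volatility when histories are random. With real histories they remove all but a fraction $O(n^{-5/26}\log n)$.

*Proof.* Let $k=\lceil Kr^{-9/4}\rceil$. The constants $K,K'\ge2$ will be chosen universally. We have $\zeta^2/(PN_p)=O(rn^{-1/2}\log n)$ and $r^{-25/2}\le n^{25/52}$. For $n$ large enough this gives

$$4P\le N\le N_p,\qquad\zeta^2\le k^{-6}PN_p,\qquad\sqrt n\ge K'k^2\log n. \tag{5}$$

With probability tending to one, the conclusions of Lemmas 1(a) and 3 hold, and so do the following, with universal $c_1,c_2$.

- At most $2P/k^2$ histories have $|\Omega^\mu|\le2k^{-2}\sqrt{N_p}$. Also $|\Omega|^2=(1+o(1))PV$ and $\sum_\mu(\Omega^\mu)^{18}\le c_2^9PN_p^9$. These follow from the law of large numbers.
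- For every $\mu$ we have $\sum_i(\xi_i^\mu)^2\le N$, and the same sum over any $P$ agents is at most $c_1P\log n$. These follow from $\mathbb E\exp((\xi_i^\mu)^2/2)=\sqrt2$, Markov's inequality, and a union bound over histories and the at most $(eN/P)^P$ sets of agents.
- Any $P$ of the vectors $\xi_i$ are linearly independent.

In particular $H\le\sigma^2\le H+N$, so it is enough to estimate $H$.

Suppose $H>0$ and put $y^\mu=\rho^\mu\langle A^\mu\rangle$. Then $y\ne0$ and $\partial H/\partial m_i=2\xi_i\cdot y$, so the minimizer $m$ satisfies the condition of Lemma 3. Moreover, fewer than $P$ agents have $|m_i|<1$. By Eq. (3),

$$\langle A\rangle+Ry/|y|=z,\qquad z=\Omega+e,\qquad|e|\le\zeta.$$

Write $\tau^\mu=P\rho^\mu$, $\chi=R/(P|y|)$ and $x^\mu=\chi\tau^\mu/(1+\chi\tau^\mu)$. Then

$$\langle A^\mu\rangle=\frac{z^\mu}{1+\chi\tau^\mu},\qquad\sum_\mu(x^\mu z^\mu)^2=R^2,\qquad H=y\cdot\langle A\rangle\le\frac{R|z|}{P\chi}. \tag{6}$$

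For random histories $y$ is parallel to $\langle A\rangle$, so $\sqrt{PH}=|z|-R$ if $H>0$. If $H=0$, Eq. (4) gives $|\Omega|\le R+\zeta$. In both cases $\sqrt{PH}$ is within $\zeta$ of $(|\Omega|-R)_+$. This proves (a).

For real histories with $H>0$, we claim that

$$\chi\ge\chi_0:=\frac{\sqrt n}{K'k^4\log n}.$$

By Eq. (6) this gives $H\le Ck^4N\log n$, which proves (b).

Assume instead that $\chi<\chi_0$. Let $B$ be the set of histories satisfying at least one of

$$|\Omega^\mu|\le2k^{-2}\sqrt{N_p},\qquad|e^\mu|>k^{-2}\sqrt{N_p},\qquad\tau^\mu>k^2.$$

Equation (5) and $\sum_\mu\tau^\mu=P$ give $\#B\le4P/k^2$. Outside $B$, the mean $\langle A^\mu\rangle$ has the sign of $\Omega^\mu$. Since $\chi_0k^2\ge1$, it also satisfies

$$|\langle A^\mu\rangle|\ge\frac{k^{-2}\sqrt{N_p}}{2\chi_0k^2}\ge\frac{K'}2\sqrt P\,\log n.$$

Fewer than $P$ agents fluctuate. By Hoeffding's inequality, the probability of departing from $f$ at such a history is at most $\exp(-K'^2\log n/(8c_1))$. We choose $K'$ so that this is at most $1/n$.

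Lemma 2 now provides a set $S$ with $\#S\le13P/k$ whose complement has mass at most $k/n$. Using $x^\mu\le1$ on $S$ and $x^\mu\le\chi_0\tau^\mu$ elsewhere, we get

$$\sum_\mu x^\mu\le\frac{13P}k+\frac{\chi_0Pk}n\le\frac{14P}k.$$

Hölder's inequality and $R^2\ge r^2PN_p$ then give

$$\sum_\mu(x^\mu\Omega^\mu)^2\le\Big(\sum_\mu x^\mu\Big)^{8/9}\Big(\sum_\mu(\Omega^\mu)^{18}\Big)^{1/9}\le c_2(14/K)^{8/9}R^2.$$

We choose $K$ so that the right side is at most $R^2/9$. Equation (5) also gives $\zeta\le R/3$. The middle identity in Eq. (6) now yields $R\le2R/3$, a contradiction. ∎

This collapse takes place inside the asymmetric phase. Indeed, almost surely no pure profile makes any $A^\mu$ vanish. If $H=0$, both signs must then occur at every history in the support of $\rho$, so the support is the whole graph. Thus $H$ can vanish exactly with real histories only if it does so with random ones, in agreement with ref. [3].

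## V. Application to MG: dynamics

We now let the speculators learn by the usual deterministic rule [8]:

$$s_i(t)=\operatorname{sgn}\Delta_i(t),\qquad\Delta_i(t+1)=\Delta_i(t)-\xi_i^{\mu(t)}A(t). \tag{7}$$

Here $A(t)$ is given by Eq. (2) at the history $\mu(t)$, and $\operatorname{sgn}0=1$. Random histories are independent and uniform.

Throughout this section, the initial scores $\Delta_i(0)$ are independent centred Gaussians with a common standard deviation of at least $N$. They are independent of the tables. Spreading the initial scores is a known way to suppress crowd oscillations [13,14]. The symbol $\sigma^2$ now stands for any limit point of $T^{-1}\sum_{t<T}A(t)^2$, and all statements hold for all limit points at once.

For a set $S$ of histories, $\Omega_S$ denotes the restriction of $\Omega$ to $S$. The normalized signal $\omega=\Omega/\sqrt V$ determines $f$.

**Theorem 2.** Fix $P$ and condition on $\omega$, with all entries nonzero. Let $N_p\to\infty$ with $N/\sqrt{\pi N_p}\to g\in(0,\infty)$. The following limits hold in probability.

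(a) With random histories, $\sigma^2/N_p\to(|\omega|-g)_+^2/P$.

(b) With real histories, if $f$ leads $\mu(0)$ to a cycle $\Gamma$ with $|\omega_\Gamma|>g$, then $\sigma^2/N_p\to(|\omega_\Gamma|-g)^2/\#\Gamma$.

(c) With real histories, if $g>|\omega_\Gamma|$ for every cycle $\Gamma$ of $f$, then $\sigma^2/N_p\to0$ for every $\mu(0)$.

The threshold for absorbing the signal from every initial history thus moves from $|\omega|$ to exactly $\max_\Gamma|\omega_\Gamma|$. Lemma 1 gives its order for large $P$.

**Theorem 3.** Let $P\to\infty$ with $N_p\ge P^{16}$ and $4P\le N\le N_c$. Let $\mu(0)$ be uniform and independent of the rest. With real histories, in probability,

$$\frac{\sigma^2}{N_p}\longrightarrow\begin{cases}1&\text{if }N/(\sqrt{N_p}\,P^{1/4})\to0,\\[2pt]0&\text{if }N/(\sqrt{N_p}\,P^{1/4})\to\infty.\end{cases}$$

With random histories, $\sigma^2/N_p\ge(1-N/N_c)^2-o(1)$ with probability tending to one.

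Both proofs use the cumulated outcomes

$$Y^\mu(t)=\sum_{t'<t,\ \mu(t')=\mu}A(t').$$

We encode the initial scores in an extra coordinate, by writing $\Delta_i(0)=-\xi_i^*Y^*$ with $\xi_i^*$ of variance $1/2$ and a constant $Y^*\ge\sqrt2N$. Then $\Delta_i(t)=-\xi_i\cdot Y(t)$ in $\mathbb R^{P+1}$. We work on the event of Lemma 3. At all times, with $\mu=\mu(t)$,

$$A(t)=\Omega^\mu-\frac{Y^\mu(t)}{\theta(t)}+e(t),\qquad\theta(t)=\frac{|Y(t)|}R\ge2,\qquad|e(t)|\le\zeta. \tag{8}$$

The growth of $\theta$ controls the volatility. Put $F=R|Y|-\sum_\mu\Omega^\mu Y^\mu$. Concavity of the square root and Eq. (8) give

$$F(t+1)-F(t)\le-A(t)^2+e(t)A(t)+\frac{A(t)^2}{2\theta(t)}\le-\frac{A(t)^2}2+\zeta^2. \tag{9}$$

Since $-F\le|\Omega|R\theta$, it follows that

$$\sum_{t<T}A(t)^2\le2F(0)+2|\Omega|R\,\theta(T)+2T\zeta^2. \tag{10}$$

With real histories this growth limits itself. If $\theta$ grows quickly, the response $Y^\mu/\theta$ lags behind $\Omega^\mu$, and the history follows $f$. It is then confined to a cycle, where sufficiently many speculators stop the growth. Appendix C proves the precise statement, for arbitrary errors $e(t)$ allowed by Eq. (8).

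**Lemma 4.** Let histories be real, and suppose that $\delta:=\zeta/\min_\mu|\Omega^\mu|\le1/25$.

(a) Suppose that $f$ leads $\mu(0)$ to a cycle $\Gamma$ with $\beta:=R/|\Omega_\Gamma|\le1-3\delta$. Then the history follows $f$ forever, and
$$\limsup_{t\to\infty}\big|A(t)/\Omega^{\mu(t)}-(1-\beta)\big|\le4\delta.$$

(b) For $\gamma,v\in(0,1)$ there is $\delta_0(\gamma,v)>0$ with the following property. If $\delta\le\delta_0$ and $|\Omega_\Gamma|^2\le(1-\gamma)R^2$ for every cycle $\Gamma$, then $\limsup\theta(t)/t\le2v/\sqrt\gamma$.

(c) If $|\Omega_\Lambda|\le R/2$, then $\limsup\theta(t)/t\le9\sqrt\delta$.

*Proof of Theorem 2.* Here $V/N_p\to1$, $R/\sqrt{N_p}\to g$, $\zeta^2/N_p\to0$ and $\delta\to0$. Part (b) follows from Lemma 4(a). Part (c) follows from Lemma 4(b) and Eq. (10), since $\gamma$ can be fixed and $v$ is arbitrary.

For (a), the history $\mu(t)$ is independent of the choices $s_i(t)$. Equation (4) and the law of large numbers for bounded martingale differences give, almost surely,

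$$\sigma^2\ge(|\Omega|-R-\zeta)_+^2/P. \tag{11}$$

For the upper bound, put $\sigma_0=(|\Omega|-R)_+/\sqrt P$. Two uses of the Cauchy–Schwarz inequality give, along any sequence of times realizing $\sigma^2$,

$$-F(T)\le\Big(1-\frac R{|\Omega|}\Big)_+\Big|\sum_{t<T}\Omega^{\mu(t)}A(t)\Big|\le T(\sigma\sigma_0+o(1)).$$

The second bound in Eq. (9) yields $\sigma^2\le2\sigma\sigma_0+2\zeta^2$, which settles the case $g\ge|\omega|$. If $g<|\omega|$, Eqs. (10) and (11) force $\theta(t)\to\infty$ once $N_p$ is large. The first bound in Eq. (9) then yields $\sigma\le\sigma_0+\zeta$. ∎

*Proof of Theorem 3.* With probability tending to one, $|\Omega|^2=(1+o(1))PN_p$ and $\min_\mu|\Omega^\mu|\ge\sqrt{N_p}/(P\log N_p)$. Since $N\le N_c$, we have $\zeta\le C(P^3N_p)^{1/4}\sqrt{\log N_p}$. Hence $\zeta^2/N_p\to0$ and

$$P^2\delta\le C(P^{15}/N_p)^{1/4}(\log N_p)^{3/2}\to0.$$

The statement on random histories follows from Eq. (11).

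Suppose that $R^2=o(N_p\sqrt P)$, and let $\Gamma$ be the cycle reached from $\mu(0)$. The moduli $|\Omega^\mu|$ are independent of $\Gamma$. Lemma 1(c) and the law of large numbers therefore give $|\Omega_\Gamma|^2/(N_p\,\#\Gamma)\to1$ and $\beta\to0$ in probability. By Lemma 4(a), $\sigma^2/N_p\to1$.

Suppose next that $N_p\sqrt P=o(R^2)$. Lemma 1(b) gives $\mathbb E|\Omega_\Lambda|^2\le CV\sqrt P=o(R^2)$, so Lemma 4(c) applies with probability tending to one. Equation (10) then gives

$$\sigma^2\le18\sqrt\delta\,|\Omega|R+2\zeta^2\le CP\sqrt\delta\,N_p+2\zeta^2=o(N_p).\qquad∎$$

## VI. Conclusion

In the Gaussian MG with many producers, the reduction of volatility found by Challet and Marsili exceeds any constant factor. Random histories are then not even a qualitative guide to the asymmetric phase. In the regime of Theorem 3 the effect has a definite limit: the speculators must still cancel the signal on order $\sqrt P$ histories.

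The exponents $1/26$, $9$ and $16$ have not been optimized. Binary tables, zero initial scores, and the learning dynamics at fixed $N_p/P$ remain open.

## Appendix A

We prove Lemma 1.

(a) A vertex $\nu$ lies in $I_k$ exactly when some backward path of length $k$ from $\nu$ uses only edges of $f$. Take $M>2k$. If two vertices of the backward tree of depth $k$ coincide, the oldest $M-k$ bits of $\nu$ have a period at most $k$. This happens for at most $k4^k$ vertices.

For every other $\nu$, the edges of the tree belong to $f$ independently with probability $1/2$. Thus $\Pr(\nu\in I_k)=q_k$, where $q_0=1$ and $q_{j+1}=q_j-q_j^2/4$. Since $1/q_{j+1}\ge1/q_j+1/4$, we obtain $\mathbb E\,\#I_k\le4P/k+k4^k$.

Changing $f$ at one vertex can add to $I_k$ only the next $k$ points of the new orbit of that vertex. By symmetry it changes $\#I_k$ by at most $k$. The Efron–Stein inequality bounds the variance by $k^2P$, and (a) follows.

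(b) Let $X_0,X_1,\dots$ be the successive windows of length $M$ in a string of fair bits. Let $T_*$ be the first time a window repeats. Up to and including that time, $X$ has the law of an orbit of $f$ from a uniform vertex. Counting periodic words gives $\Pr(X_i=X_j)=1/P$ for $i\ne j$.

Take two independent strings with $\ell=\lceil\sqrt{6P}\rceil$ windows each, and let $Q$ count the pairs with $X_i=X'_j$. Then $\mathbb EQ=\ell^2/P\ge6$. For $J\subseteq\{1,\dots,M\}$, let $\phi_J=\pm1$ be the parity of the bits in the positions $J$. We have

$$\mathbf 1\{X_i=X'_j\}=\frac1P\sum_J\phi_J(X_i)\phi_J(X'_j).$$

By orthogonality of parities, the indicators for $(i,j)$ and $(i',j')$ are uncorrelated unless $i'-i=j'-j$. In that case their covariance is at most $2^{-|i'-i|}/P$. Hence $\operatorname{Var}Q\le3\,\mathbb EQ$ and $\Pr(Q=0)\le1/2$. Applying this to successive disjoint pairs of blocks of one string gives $\mathbb ET_*\le4(\ell+M)\le C\sqrt P$.

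The starting vertex is cyclic exactly when $X_{T_*}=X_0$. The event $\{T_*=j,\ X_j=X_0\}$ has probability at most $1/P$ for $j<M$. For $j\ge M$ it has probability at most $\Pr(T_*>j-M)/P$, because $X_j$ is independent of $X_0,\dots,X_{j-M}$. Summing over $j$ gives $\mathbb E\,\#\Lambda\le M+\mathbb ET_*$.

(c) If the cycle has length at most $h\sqrt P$, then either $T_*>\sqrt{P/h}$, or $X_i=X_j$ for some $j\le\sqrt{P/h}$ with $0<j-i\le h\sqrt P$. These events have probabilities at most $C\sqrt h$ and $\sqrt h$. ∎

## Appendix B

We prove Lemma 3. By rotational invariance, $\mathbb E[\operatorname{sgn}(\xi_i\cdot y)\xi_i]=y/(\sqrt\pi|y|)$. Define

$$D=\sup_y\Big|\sum_i\operatorname{sgn}(\xi_i\cdot y)\xi_i-R\frac y{|y|}\Big|,$$

where $y$ ranges over nonzero rational vectors. Almost surely none of them is orthogonal to any $\xi_i$. Put $q=d\log(5eN/d)$, so that $\log(5eN)\le q\le5N$. Symmetrization with independent fair signs $\eta_i$ gives

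$$\|D\|_{L^q}\le2\,\Big\|\sup_y\Big|\sum_i\eta_i\operatorname{sgn}(\xi_i\cdot y)\xi_i\Big|\Big\|_{L^q}.$$

Condition on the matrix $\Xi$ with columns $\xi_i$. The $N$ hyperplanes $\xi_i^\perp$ cut $\mathbb R^d$ into at most $(eN/d)^d$ cells. A $1/2$-net of the unit sphere with at most $5^d$ points determines every norm within a factor two. The supremum is therefore at most twice the maximum of at most $e^q$ Rademacher sums, each with coefficient vector of norm at most $\|\Xi\|$. By Khintchine's inequality, its conditional $L^q$ norm is at most $2e\sqrt q\,\|\Xi\|$.

The Gaussian bound $\Pr(\|\Xi\|>\sqrt N+\sqrt d+t)\le2e^{-t^2/2}$ [15] now gives $\|D\|_{L^q}\le C\sqrt{Nq}$. By Markov's inequality, $D\le\zeta$ with probability at least $1-e^{-q}\ge1-1/N$. By continuity, the bound holds throughout each open cell.

Finally, let $y$ and $m$ be as in the lemma, and let $w$ be a unit vector orthogonal to no $\xi_i$. For small $t>0$, the vector $y+tw$ lies in an open cell, and

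$$-m_i\,\xi_i\cdot w\le\operatorname{sgn}\big(\xi_i\cdot(y+tw)\big)\,\xi_i\cdot w\quad\text{for all }i.$$

Summing and letting $t\to0$ gives $-w\cdot(\sum_im_i\xi_i+Ry/|y|)\le\zeta$. Such $w$ are dense in the sphere. ∎

## Appendix C

We prove Lemma 4. Put $u^\mu=Y^\mu/\Omega^\mu$ and $w^\mu=(\Omega^\mu/R)^2$, so that

$$\theta^2=\theta(0)^2+\sum_\mu w^\mu(u^\mu)^2. \tag{C1}$$

Initially $u=0$. At time $t$ only the coordinate $\mu=\mu(t)$ changes, and by Eq. (8),

$$u^\mu(t+1)=\Big(1-\frac1{\theta(t)}\Big)u^\mu(t)+1+\eta(t),\qquad|\eta(t)|\le\delta. \tag{C2}$$

This is a convex combination of $u^\mu(t)$ and $(1+\eta(t))\theta(t)$. Write $\Theta(t)=\max_{s\le t}\theta(s)$. It follows that

$$0\le u^\mu(t)\le(1+\delta)\min\{t,\Theta(t)\}, \tag{C3}$$

$$u^\mu(T)\ge\min\Big\{u^\mu(t),\ (1-\delta)\min_{t\le s\le T}\theta(s)\Big\}\quad\text{for }t\le T. \tag{C4}$$

Since $A(t)$ is bounded, the one-step changes of $\theta$ and of every $u^\mu$ are bounded by some $D$ independent of time.

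Call step $t$ *regular* if $u^{\mu(t)}(t)<(1-\delta)\theta(t)$. In a regular step $A(t)/\Omega^{\mu(t)}>0$, so the history follows $f$ and $\theta$ increases.

We also need a lag estimate. Let $\ell(t)$ be an affine function of slope $v>0$, and put $c=(1+\delta)/(1+v)$. Then

$$\theta(t)\le\ell(t)\ \text{ and }\ \max_\mu u^\mu(t)\le c\,\ell(t)\quad\Longrightarrow\quad\max_\mu u^\mu(t+1)\le c\,\ell(t+1). \tag{C5}$$

Indeed, the right side of Eq. (C2) is at most $(1-1/\ell)c\ell+c(1+v)=c(\ell+v)$.

*Proof of (a).* Let $L=\#\Gamma$, and let $t_0$ be the time at which the orbit of $f$ enters $\Gamma$. First visits are regular, so all steps before $t_0+L$ are regular. Define $\bar u_t=0$ for $t_0\le t<t_0+L$, and

$$\bar u_{t+L}=(1-1/\theta(t))\,\bar u_t+1\quad\text{for }t\ge t_0.$$

Let $t\ge t_0$, and suppose that all steps before $t$ are regular. Then $\theta$ is nondecreasing up to time $t$, and induction gives $\bar u_{t_0}\le\dots\le\bar u_{t+L}$. By Eq. (C2), for $0\le j<L$ the coordinate of $u(t)$ at $f^j(\mu(t))$ lies between $(1-\delta)\bar u_{t+j}$ and $(1+\delta)\bar u_{t+j}$. Since $\sum_{\mu\in\Gamma}w^\mu=\beta^{-2}$, Eq. (C1) gives $\theta(t)\ge(1-\delta)\bar u_t/\beta$. Therefore

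$$\frac{u^{\mu(t)}(t)}{\theta(t)}\le\beta\,\frac{1+\delta}{1-\delta}<1-\delta.$$

Hence every step is regular. Each step raises the visited coordinate by at least a fixed positive amount, so $\bar u_t\to\infty$.

The coordinates outside $\Gamma$ are frozen, and $\bar u_{t+L}\le\bar u_t+1$. Thus $\theta(t)\le(1+\delta)\bar u_t/\beta+O(1)$, and the lower limit of the ratio above is at least $\beta(1-\delta)/(1+\delta)$. Inserting both bounds in $A/\Omega^\mu=1-u^\mu/\theta+\eta$ proves (a). ∎

*Proof of (b).* Put $K=2/\sqrt\gamma$ and $J=2K/v$. Choose $\delta_0\le v/2$ such that $v\,4^{-J-2}>(1+K)\delta_0$. Then $1/2\le c\le1-v/4$. Let

$$\ell(t)=\theta(0)+D(P+1)+vt.$$

Call a time *low* if both hypotheses of (C5) hold. Time $0$ is low.

Suppose that $T-1$ is low and $T$ is not, and put $\lambda=\ell(T)$. By (C5), $\max_\mu u^\mu(T)\le c\lambda$, so $\lambda<\theta(T)\le\lambda+D$. We show by induction that, for $0\le j\le\lceil J\lambda\rceil$, step $T+j$ is regular and $\theta(T+j)\le K\lambda$.

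Let $G=\theta-\max_\mu u^\mu$. In a regular step with $G\ge0$ and $\theta\ge\lambda$, Eq. (C2) gives $G(t+1)\ge(1-1/\lambda)G(t)-\delta$. Assume that steps $T,\dots,T+j-1$ are regular. Since $(1-1/\lambda)^\lambda\ge1/4$,

$$G(T+j)\ge(1-c)\lambda\,(1-1/\lambda)^j-\delta\lambda>\delta K\lambda.$$

After at most $P$ of these steps the history lies on a cycle $\Gamma$. From then on only the coordinates in $\Gamma$ change, and each is below $\theta$. By Eq. (C1),

$$\theta(T+j)^2\le\big(\lambda+D(P+1)\big)^2+(1-\gamma)\,\theta(T+j)^2.$$

The first term is at most $4\lambda^2$, so $\theta(T+j)\le K\lambda$. Hence $G>\delta\theta$ at time $T+j$, and that step is regular. This completes the induction.

At time $T+\lceil J\lambda\rceil$ we have $\ell\ge2K\lambda$, so $\max_\mu u^\mu<\theta\le c\ell$. This time is low again. Consequently $\theta(t)\le K\ell(t)$ for all $t$, which proves (b). ∎

*Proof of (c).* We first show that $\theta$ can fall only slowly below its running maximum:

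$$\theta(t)\ge\Theta(t)-12\delta t. \tag{C6}$$

Let $\theta(s)=\Theta(s)$, and let $t>s$ be a time at which $\theta$ reaches a strict new minimum since $s$. It is enough to prove $\theta(t-1)-\theta(t)\le12\delta$.

Put $x^\nu=u^\nu/\theta$ and $a=1-\delta$. Equations (C4) and (C3) give

$$\min\{x^\nu(t),a\}\ge\min\{x^\nu(s),a\}\ge\frac{1-\delta}{1+\delta}\,x^\nu(s).$$

Dividing Eq. (C1) by $\theta^2$ and comparing the times $s$ and $t$, we obtain

$$\sum_\nu w^\nu\big(x^\nu(t)^2-a^2\big)_+\le1-\Big(\frac{1-\delta}{1+\delta}\Big)^2\le4\delta.$$

The last step lowered the coordinate $\mu=\mu(t-1)$ from some $u$ to $u'$. By Eq. (C2) and $\theta\ge2$, we have $u\le2u'$ and

$$0<u-u'\le\frac{u'-a\,\theta(t-1)}{\theta(t-1)-1}\le2\big(x^\mu(t)-a\big).$$

Therefore

$$\theta(t-1)^2-\theta(t)^2=w^\mu(u^2-u'^2)\le6w^\mu\big(x^\mu(t)-a\big)\,x^\mu(t)\,\theta(t)\le24\delta\,\theta(t).$$

This proves (C6). Combining it with (C3) and (C4), we get for $t\le T$

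$$u^\mu(T)\ge(1-2\delta)u^\mu(t)-12\delta T\ge u^\mu(t)-16\delta T. \tag{C7}$$

Now write $\theta^2=X^2+Z^2$ with $X,Z\ge0$, where $X^2=\sum_{\mu\in\Lambda}w^\mu(u^\mu)^2$. By assumption $\sum_{\mu\in\Lambda}w^\mu\le1/4$. Equation (C7) then gives $X(t)\le X(T)+8\delta T$ for $t\le T$. Equation (C3) gives $X(t)^2\le\Theta(t)^2/2$, hence

$$\Theta(T)\le\sqrt2\,\max_{t\le T}Z(t). \tag{C8}$$

It remains to show that $Z(t)-6\sqrt\delta\,t$ is bounded above, since (C8) then implies (c). If it is not, it sets strict records at arbitrarily large times $T$. At such a time,

$$Z(T)\ge6\sqrt\delta\,T,\qquad\theta(T)\le\sqrt2\,Z(T),\qquad Z(T)-Z(t)\ge6\sqrt\delta\,(T-t)\ \text{ for }t\le T.$$

For all $t\le T$ it follows that

$$\begin{aligned}\theta(t)&\le\sqrt{Z(t)^2+X(T)^2}+8\delta T\\&\le\theta(T)-\frac{Z(T)^2-Z(t)^2}{2\theta(T)}+8\delta T\\&\le\big(1+\tfrac43\sqrt\delta\big)\theta(T)-2\sqrt\delta\,(T-t).\end{aligned}$$

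Apply (C5) from time $0$, with the last expression as $\ell(t)$. This gives

$$\max_\mu\frac{u^\mu(T)}{\theta(T)}\le\frac{(1+\delta)(1+\frac43\sqrt\delta)}{1+2\sqrt\delta}<1-\delta.$$

The strict inequality is equivalent to $3\sqrt\delta+5\delta<1$, which holds for $\delta\le1/25$.

Along the record times $\theta(T)\to\infty$, while one-step changes are bounded by $D$. For large $T$, the steps $T-P-1,\dots,T-1$ are therefore all regular. Hence $\mu(T-1)\in\Lambda$ and $Z(T)=Z(T-1)$. This contradicts the record at $T$. ∎

## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[3] D. Challet and M. Marsili, *Relevance of memory in Minority Games*, cond-mat/0004196.

[4] A. C. C. Coolen, *Generating functional analysis of Minority Games with real market histories*, cond-mat/0410335.

[5] K. H. Ho, W. C. Man, F. K. Chow and H. F. Chau, *Memory is relevant in the symmetric phase of the minority game*, cond-mat/0411554.

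[6] A. Tedeschi, A. De Martino and I. Giardina, *Coordination, intermittency and trends in generalized Minority Games*, cond-mat/0503762.

[7] M. Marsili, D. Challet and R. Zecchina, *Exact solution of a modified El Farol's bar problem*, cond-mat/9908480.

[8] D. Challet, M. Marsili and Y.-C. Zhang, *Modeling market mechanism with Minority Game*, cond-mat/9909265.

[9] D. Challet, M. Marsili and Y.-C. Zhang, *Stylized facts of financial markets and market crashes in Minority Games*, cond-mat/0101326.

[10] P. Flajolet and A. M. Odlyzko, *Random mapping statistics*, in Advances in Cryptology, EUROCRYPT '89 (Springer, 1990).

[11] U. M. Maurer, Discrete Appl. Math. **37/38**, 421 (1992).

[12] Y. Plan and R. Vershynin, IEEE Trans. Inf. Theory **59**, 482 (2013).

[13] J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E **63**, 056121 (2001).

[14] K. Y. M. Wong, S. W. Lim and Z. Gao, Phys. Rev. E **71**, 066103 (2005).

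[15] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.
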